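\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{assum}{\bf Assumption}
\newtheorem{rem}{\bf Remark}

\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\AS}{\mathcal{A}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\List}{\mathsf{List}}
\newcommand{\Spread}{\mathsf{Spread}}
\newcommand{\Search}{\mathsf{Search}}
\newcommand{\msg}{\mathsf{m}}

\begin{document}

\title{Byzantine-Resilient State Estimation on\\ Unknown Undirected Networks based on a\\ Quasi-Polynomial Median Solver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
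We consider the state estimation of an $n$-dimensional linear system by $N$ nodes, up to $q$ of which are Byzantine and may tell different lies to different neighbors.
The graph is fixed, undirected, and unknown.
The nodes are synchronous, know $N$, $q$, and the indices of their neighbors, and use no signatures.
A known necessary condition is that every set of nodes with at most $2q$ outside neighbors can detect the state.
We show that this condition suffices at a quasi-polynomial cost.
If the undetectable subspaces of the nodes have a common basis, each update of the estimates takes $n\exp(O(\log^{14}N))$ rounds and operations, whatever $q$ is.
For an arbitrary noise-free plant and exact arithmetic, the cost is $\poly(n)\exp(O(g\log^{14}N))$, where $g$ is the largest geometric multiplicity of an unstable eigenvalue.
To our knowledge, the published methods that reach this threshold either need the graph or have a cost exponential in $q$.
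The result is a complexity bound, and its exponent is too large for practical use.
\end{abstract}

\begin{IEEEkeywords}
Byzantine attacks, distributed observers, expander decomposition, majority voting, resilient state estimation, vertex connectivity
\end{IEEEkeywords}

\section{Introduction}

A network of observers is exposed not only at its sensors but also at the processors that pass on its messages.
Consider the plant
\begin{equation}\label{eq:sys}
\dot x = Ax + Bu, \qquad y_i = C_i x, \quad i \in \NN := \{1,\dots,N\},
\end{equation}
where $x\in\R^n$, and $y_i$ is available at node $i$ of a fixed undirected graph.
Some of the nodes may have been taken over.

\begin{assum}\label{as:q}
There is an unknown set $\FF\subset\NN$ of at most $q$ \emph{Byzantine} nodes, where $1\le q<N$.
They know the plant, the graph, the algorithm, and all signals, and they may send arbitrary messages, different for different neighbors.
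The nodes in $\HH:=\NN\setminus\FF$ are \emph{honest}: they measure correctly and follow the algorithm. \QEDB
\end{assum}

The task is to produce estimates with $\hat x_i(t)-x(t)\to0$ at every honest node, under the following rules.
\begin{itemize}
\item Node $i$ knows $A$, $B$, $C_i$, $u$, $N$, $q$, its own index, and the index at the other end of each of its links.
It knows nothing else about the graph.
No signatures, secrets, or random numbers are used.
\item Communication takes place in synchronous rounds of fixed duration.
In each round, a link carries one \emph{word} in each direction, which is a real number or an integer of $O(\log N)$ bits.
The \emph{cost} of a procedure is a bound on both the number of rounds and the number of elementary operations of each honest node.
\end{itemize}

For $Y\subset\NN$, let $\Gamma(Y)$ be the set of nodes outside $Y$ with a neighbor in $Y$, and let $C_Y$ stack the matrices $C_i$, $i\in Y$.
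Mitra and Sundaram \cite[Theorem~2]{MS19} showed, in discrete time, that the task cannot be solved without the following condition.

\begin{assum}\label{as:cut}
The pair $(C_Y,A)$ is detectable for every nonempty $Y\subset\NN$ with $|\Gamma(Y)|\le 2q$. \QEDB
\end{assum}

On a $(2q+1)$-connected graph, this says that the plant stays detectable after any $2q$ nodes are removed, as in the centralized problem \cite{Fawzi14}.
In general it does not require high connectivity of the whole graph.

Existing schemes pay for Byzantine resilience in one of three ways.
The first is a stronger graph condition.
The filters of \cite{LeBlanc13,MS19} take a majority among the neighbors of each node, and need a graph \emph{robustness} that can fail at arbitrarily high connectivity.\footnote{In return, these filters are simple, and they cover directed graphs and adversaries that are bounded only in each neighborhood.}
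The second is knowledge of the graph, which permits routing along disjoint paths or the model-based identification of \cite{SH11,PBB12}.
The third is combinatorial cost.
Dolev's protocol \cite{Dolev81} reaches connectivity $2q+1$ on an unknown graph by flooding along all simple paths.
Its refinements \cite{MTD15,BFT19} have no subexponential worst-case bound, and one flood for each possible $\FF$ costs $\binom Nq$ floods.
For $q$ adversarial links, the round bound of \cite{HP21} is also exponential in $q$.
Whether Assumption~\ref{as:cut} is sufficient is asked in \cite[Remark~3]{MS19}.
If cost is ignored, path flooding is a natural answer, so the difficulty lies in the cost.

When only the sensors are attacked, Lee, Kim, and Shim \cite{LKS20} removed the need for local majorities by letting the whole network compute a median.
Their solver relies on every processor being honest.
The obstacle to dropping this requirement is that a Byzantine node can cast a vote on each of its links, and can invent any number of distant voters.
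No single honest node sees that these votes have a common origin.

In this paper, we construct a network-wide vote that withstands Byzantine nodes at cost $\exp(O(\log^{14}N))$ for every $q$ (Theorem~\ref{thm:med}).
It yields an observer under Assumption~\ref{as:cut} for plants with a common basis as in \cite{LKS20} (Theorem~\ref{thm:obs}).
It also covers all other noise-free plants, with exact arithmetic and an exponent that grows with the geometric multiplicity (Theorem~\ref{thm:gen}).
Hence, for these classes with the multiplicity bounded, a problem that can be solved with full knowledge of the graph and unlimited resources can also be solved with no such knowledge at quasi-polynomial cost.
We do not reach polynomial cost, and we do not treat directed graphs.
The plug-and-play operation of \cite{LKS20} is also lost, since indices and a common clock are needed.

Several ingredients are borrowed.
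Messages record the nodes they have crossed, as in \cite{Dolev81}.
Joining the members of a sparse dominating set by short connectors is an idea of \cite{CGK14}.
Lemma~\ref{lem:exp} is a variant of expander decomposition \cite{KVV04}, and the last stage of the vote uses multiplicative weights \cite{AHK12}.
What is new is a rule that prunes competing messages to a short list, and the proof that it never discards the true message inside a suitable hierarchy.
The nodes never compute this hierarchy.

{\em Notation:}
The cardinality of a set $Y$ is $|Y|$.
For a function $\ell$ on $\NN$, we write $\ell(P):=\sum_{a\in P}\ell(a)$.
An eigenvalue is \emph{unstable} if its real part is nonnegative.
The \emph{undetectable subspace} $\UU_i$ is the intersection of the unobservable subspace of $(C_i,A)$ with the sum of the generalized eigenspaces of the unstable eigenvalues.
Thus $(C_Y,A)$ is detectable if and only if $\bigcap_{i\in Y}\UU_i=\{0\}$.
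The Euclidean norm and its induced norm are written $\|\cdot\|$.
All constants hidden in $O(\cdot)$ are absolute.

\section{Byzantine-Resilient Median Solver}\label{sec:med}

Suppose that each node $i$ holds a constant $\zeta_i\in\R\cup\{-\infty\}$, where $-\infty$ means that it has no value.
A median is useful against attacks because it lies between the smallest and the largest attack-free value.
We call our algorithm a median solver in this sense only; it does not return a particular order statistic.

Put $k:=q+1$.
A set $\AS\subset\HH$ is \emph{well spread} if
\begin{equation}\label{eq:spread}
|\Gamma(Y)\cap\HH|\ge k \quad\text{for every nonempty } Y\subset\HH\setminus\AS .
\end{equation}
The algorithm uses the parameters
\begin{gather*}
\kappa=\lceil k/2\rceil,\quad \lambda=\lceil\log_2(5N^2)\rceil,\quad \phi=1/(20\lambda),\\
T=40\lambda^2,\quad h=5T+1,\quad r=12\lambda+12,\\
\tau=\lfloor \phi\kappa/(8h)\rfloor+1,\quad \sigma=16\lambda^2h^2/\phi,\\
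L=\big(2(N+1)^\sigma(1+\tau h)^\lambda\big)^{\lfloor q/\tau\rfloor+1}.
\end{gather*}
Every message is padded to the largest length that an honest message can have at that stage, so all honest nodes follow the same schedule.
Data that violate the prescribed format or size are ignored.

\subsection{Certificates and Pruning}

Fix a set $D\subset\NN$, whose members are called \emph{terminals}.
The solver will try many sets $D$, and only those free of Byzantine nodes will matter.

A \emph{certificate} records how a message claims to have arrived.
A certificate of level $0$ is the symbol $\top$.
A certificate of level $j\ge1$ is either $\top$ or a set of routes.
A \emph{route} consists of a set $\Lambda\subset\NN\setminus D$ of at most $h$ indices, and a sequence of at most $h$ certificates of level $j-1$, called its \emph{parts}.

Given $U,Q\subset\NN$, we define recursively when a certificate is \emph{$(U,Q)$-accepted}, and what its \emph{blocks} are.
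The symbol $\top$ is accepted and has no blocks.
For any other certificate, call a route \emph{usable} if all its parts are accepted, and proceed as follows.
\begin{enumerate}
\item[(A1)] If some usable route has $\Lambda\subset Q$, select the first such route and accept.
\item[(A2)] Otherwise, scan the usable routes in a fixed order, and select each one whose set $\Lambda$ is disjoint from $U$ and from the sets selected so far.
Stop and accept when $\tau$ routes have been selected.
The union of their sets is a block.
\end{enumerate}
In both cases, the blocks of the parts of the selected routes are also blocks of the certificate.
An accepted certificate of level at most $\lambda$ has at most $(1+\tau h)^\lambda$ blocks, each of size at most $\tau h$.

An \emph{entry} is a pair $(\msg,c)$ of a message and a certificate.
A list of entries is \emph{pruned} by calling $\Search(\emptyset,0)$ and keeping the marked entries.

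\smallskip
$\Search(U,d)$: For each $Q\subset\NN$ with $|Q|\le\sigma$ such that some entry has a $(U,Q)$-accepted certificate, mark the first such entry.
If $(d+1)\tau\le q$, also call $\Search(U\cup\beta,d+1)$ for each block $\beta$ of that certificate.
\smallskip

At most $L$ entries are marked, however long the list was.

\subsection{Exchange of Short Lists}

In the procedure $\List_j$, $0\le j\le\lambda$, every node starts with a \emph{payload} of a prescribed length.
Every honest node $v$ ends with a list of at most $L$ entries for each index $w$.
\begin{enumerate}
\item[(L1)] Each node sends its payload to its neighbors.
If $w$ is $v$ or a neighbor of $v$, the list for $w$ consists only of that payload, with certificate $\top$.
For $j=0$, the other lists are empty and the procedure ends.
\item[(L2)] Each node $w$ starts a \emph{table} with one record, made of the index $w$, its payload, and the route with empty set and no parts.
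The following is repeated $h$ times.
The nodes run $\List_{j-1}$ with their tables as payloads, and each node builds a new table.
For every index $y$, every entry (table, $c$) in its list for $y$, and every record of that table, it stores the record after appending $c$ to the parts and adding $y$ to $\Lambda$ if $y\notin D$.
\item[(L3)] For each $w$ not covered by (L1), the final records with index $w$ and the same payload $\msg$ are collected into an entry $(\msg,c)$, where $c$ is the set of their routes.
This list is then pruned.
\end{enumerate}
After $i$ repetitions, a table has at most $(NL)^i$ records, each with at most $i$ indices in $\Lambda$ and $i$ parts.
A certificate has at most $(NL)^h$ routes.
These bounds are part of the format.

Let $p$ be the least prime with $p\ge16N$.
Let $\DD$ be the family of all unions of at most $\lfloor52\ln N\rfloor+1$ sets of the form
\begin{equation}\label{eq:hash}
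\{i\in\NN : (\alpha i+\alpha')\bmod p<\lfloor p/(8k)\rfloor\},
\end{equation}
where $\alpha,\alpha'\in\{0,\dots,p-1\}$.
The procedure $\Spread$ runs $\List_\lambda$ $r$ times for each $D\in\DD$.
For a given $D$, each node starts with the set that contains only its own payload.
In each run, it sends its current set and then replaces it by the union of all sets in its lists.
A node \emph{receives} a payload if the payload is in its final set for some $D$.
It receives at most $|\DD|(NL)^r$ payloads.

\subsection{The Vote}

Each node $v$ keeps its own weights $\omega(a)$, $a\in\NN$, initially equal to $1$.
With $\bar b:=\lfloor(4Nk+N)/k\rfloor$, the following steps are repeated $M_0:=\lfloor4k^3\ln N\rfloor+1$ times.
\begin{enumerate}
\item[(V1)] Node $v$ sends by $\Spread$ the \emph{query} $\ell$, defined by $\ell(a):=\lceil4Nk\,\omega(a)/\omega(\NN)\rceil$.
\item[(V2)] For each query $\ell$ it has received and each $b\in\{0,\dots,\bar b\}$, node $i$ keeps one pair $(\theta,P)$ with $P\subset\NN$ and $\ell(P)\le b$, initially $(\zeta_i,\emptyset)$.
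The nodes exchange these pairs, tagged by $\ell$, with their neighbors $N$ times.
A pair $(\theta,P)$ arriving from neighbor $y$ becomes $(\theta,P\cup\{y\})$.
For each $b$, the node keeps a pair with the largest $\theta$ among its old and new pairs with $\ell(P)\le b$.
\item[(V3)] Node $v$ reads its pair $(\theta,P)$ for its own query and $b=\bar b$.
It multiplies $\omega(a)$ by $1+1/(2k)$ for each $a\in P$.
\end{enumerate}
The output $\hat\zeta_v$ is the smallest $\theta$ read in (V3).

\begin{thm}\label{thm:med}
Let Assumption~\ref{as:q} hold.
The solver has cost $\exp(O(\log^{14}N))$.
On every undirected graph, for every honest node $v$ and every well-spread set $\AS$,
\begin{equation}\label{eq:bracket}
\min_{i\in\AS}\zeta_i\;\le\;\hat\zeta_v\;\le\;\max_{i\in\HH}\zeta_i .
\end{equation}
\QEDB
\end{thm}

\begin{rem}
The idea of the pruning rule is as follows.
If a false message is accepted under an honest set $Q$, then one of its blocks contains $\tau$ Byzantine nodes outside $U$.
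Guessing this block and excluding it can be repeated only $q/\tau=O(\log^3N)$ times.
The excluded set also contains honest nodes, and may obstruct the true message.
However, the terminals form a hierarchy in which $U$ obstructs only polylogarithmically many groups.
Each of these can be crossed along a single short path, and $Q$ is a guess of those paths. \QEDB
\end{rem}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{rem}
Theorem~\ref{thm:med} also solves the broadcast problem of \cite{Dolev81,BFT19} with an honest sender on an unknown $(2q+1)$-connected graph, at the same cost.
The sender gives its value to its neighbors, and all other nodes use $-\infty$.
The sender and its honest neighbors form a well-spread set, because $\Gamma(Y)$ separates any set $Y$ in \eqref{eq:spread} from the sender. \QEDB
\end{rem}

\section{Distributed Resilient State Estimation}

\subsection{Applicable Class of Networks}

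For completeness, we give the argument of \cite{MS19} in the present setting.

\begin{lem}\label{lem:nec}
If Assumption~\ref{as:cut} fails, no deterministic algorithm achieves $\hat x_i(t)-x(t)\to0$ at all honest nodes for all initial states and all attacks allowed by Assumption~\ref{as:q}.
This holds even if the graph is known and the cost is unlimited. \QEDB
\end{lem}

\begin{IEEEproof}
Take $Y\ne\emptyset$ with $|\Gamma(Y)|\le2q$ and $0\ne\xi\in\bigcap_{i\in Y}\UU_i$.
Split $\Gamma(Y)$ into sets $F_0$ and $F_1$ of size at most $q$, and let $u=0$.
In one execution, $x(0)=0$ and $\FF=F_1$.
In the other, $x(0)=\xi$ and $\FF=F_0$.
Each Byzantine node sends what it sends, as an honest node, in the other execution; this is well defined by induction on the rounds.
The nodes of $Y$ measure zero and receive the same messages in both executions, but $e^{At}\xi\not\to0$.
\end{IEEEproof}

The link between Assumption~\ref{as:cut} and the solver is the following.

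\begin{lem}\label{lem:ws}
Let Assumptions~\ref{as:q} and \ref{as:cut} hold.
For every $\xi\ne0$, the set $\AS_\xi:=\{i\in\HH:\xi\notin\UU_i\}$ is well spread. \QEDB
\end{lem}

\begin{IEEEproof}
A nonempty $Y\subset\HH\setminus\AS_\xi$ has $\xi\in\bigcap_{i\in Y}\UU_i$.
Hence $|\Gamma(Y)|\ge2q+1$, and at most $q$ of these neighbors are Byzantine.
\end{IEEEproof}

\subsection{Proposed Observer}

We first use the structural assumption of \cite{LKS20}, with undetectable subspaces in place of unobservable ones.

\begin{assum}\label{as:basis}
The nodes know a basis $\nu_1,\dots,\nu_n$ of $\R^n$ such that each $\UU_i$ is spanned by some of its members. \QEDB
\end{assum}

A real Jordan basis has this property if every unstable eigenvalue has geometric multiplicity one.

Let $V:=[\nu_1\,\cdots\,\nu_n]$, and let $\mu_l^\top$ be the $l$-th row of $V^{-1}$.
Form $V_i$ from the columns $\nu_l\notin\UU_i$, and $W_i$ from the corresponding rows $\mu_l^\top$.
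The kernel of $W_i$ is $\UU_i$, which is $A$-invariant and contained in $\ker C_i$.
Therefore $W_iA=W_iAV_iW_i$ and $C_i=C_iV_iW_i$, and the pair $(C_iV_i,W_iAV_i)$ is detectable.
As in \cite{LKS20}, node $i$ runs the partial observer
\begin{equation}\label{eq:z}
\dot z_i=W_i(AV_iz_i+Bu)+K_i(y_i-C_iV_iz_i),
\end{equation}
where $W_iAV_i-K_iC_iV_i$ is Hurwitz.
At an honest node, the error $\varepsilon_i:=z_i-W_ix$ decays exponentially.

Let $\Delta$ be the time needed for $n$ runs of the solver, and let $t_s:=s\Delta$.
During $[t_s,t_{s+1}]$, the solver is run for each $l=1,\dots,n$ with
$$
\zeta_i^l=\begin{cases}\mu_l^\top V_iz_i(t_s), &\text{if }\nu_l\notin\UU_i,\\ -\infty, &\text{if }\nu_l\in\UU_i.\end{cases}
$$
Node $i$ then resets its estimate to
\begin{equation}\label{eq:reset}
\hat x_i(t_{s+1})=e^{A\Delta}\sum_{l=1}^n\hat\zeta_i^l\nu_l+\int_{t_s}^{t_{s+1}}\!\!e^{A(t_{s+1}-t)}Bu(t)\,dt .
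\end{equation}
Between the resets, it integrates $\dot{\hat x}_i=A\hat x_i+Bu$.

\begin{thm}\label{thm:obs}
Let Assumptions~\ref{as:q}, \ref{as:cut}, and \ref{as:basis} hold.
The votes for one update cost $n\exp(O(\log^{14}N))$.
For all initial conditions and all attacks, every honest node $i$ satisfies
\begin{equation}\label{eq:err}
\|\hat x_i(t)-x(t)\|\le\sqrt n\,\|V\|\,e^{2\|A\|\Delta}\max_{j\in\HH}\|\varepsilon_j(t_s)\|
\end{equation}
for all $s\ge0$ and $t\in[t_{s+1},t_{s+2})$.
In particular, the error converges to zero exponentially. \QEDB
\end{thm}

\begin{IEEEproof}
The honest nodes with finite $\zeta_j^l$ form the set $\AS_{\nu_l}$, which is well spread by Lemma~\ref{lem:ws}.
Each of their values is within $\|\varepsilon_j(t_s)\|$ of $\mu_l^\top x(t_s)$.
By \eqref{eq:bracket},
$$|\hat\zeta_i^l-\mu_l^\top x(t_s)|\le\max_{j\in\HH}\|\varepsilon_j(t_s)\| .$$
For $t\in[t_{s+1},t_{s+2})$, \eqref{eq:reset} gives
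$$\hat x_i(t)-x(t)=e^{A(t-t_s)}\sum_{l=1}^n\big(\hat\zeta_i^l-\mu_l^\top x(t_s)\big)\nu_l ,$$
and \eqref{eq:err} follows.
\end{IEEEproof}

\begin{rem}
The proof of \eqref{eq:err} does not use the decay of $\varepsilon_j$.
Bounded measurement noise at the honest nodes therefore gives a bounded error, although the factor $e^{2\|A\|\Delta}$ can be very large. \QEDB
\end{rem}

\subsection{General Case: No Common Basis}

Without Assumption~\ref{as:basis}, the vote can be used to test candidates for the state.
Here we assume exact real arithmetic.
The spectral decomposition of $A$ and each node's reconstruction of its own observable component are not counted in the cost.
Let $g\ge1$ bound the geometric multiplicities of the unstable eigenvalues.

\begin{thm}\label{thm:gen}
Let Assumptions~\ref{as:q} and \ref{as:cut} hold for the noise-free plant \eqref{eq:sys}.
There is a deterministic procedure, run once at cost $\poly(n)\exp(O(g\log^{14}N))$, after which every honest node has an estimate whose error converges to zero exponentially. \QEDB
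\end{thm}

\begin{IEEEproof}
From $u$ and $y_i$ on any time interval starting at $0$, node $i$ obtains $x(0)$ modulo its unobservable subspace.
Let $E$ be the real generalized eigenspace of an unstable eigenvalue and its conjugate, and let $x_E$ be the spectral projection of $x(0)$ on $E$.
The unobservable subspace is invariant under this projection, so node $i$ knows the affine space $\XX_i:=x_E+(\UU_i\cap E)$.

The nodes send these spaces by $\Spread$.
Node $v$ takes as \emph{candidates} the points of $E$ that are the intersection of at most $g$ spaces it has received.
There are at most $\exp(O(g\log^{14}N))$ of them.

We claim that $x_E$ is a candidate.
Let $Z(v)$ be the set of honest nodes $y$ such that $y$ and $v$ receive each other's payloads in every run of $\Spread$.
By Lemma~\ref{lem:ws} and Lemma~\ref{lem:loc} in the Appendix, $Z(v)$ meets $\AS_\xi$ for every $\xi\ne0$.
Hence $\bigcap_{i\in Z(v)}(\UU_i\cap E)=\{0\}$.
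An invariant subspace of $E$ is zero if its complexification contains no eigenvector for the given eigenvalue.
The eigenspace has dimension at most $g$, and we can choose nodes of $Z(v)$ one at a time, each lowering the dimension of what remains of it.
So at most $g$ of the spaces $\XX_i$, $i\in Z(v)$, intersect in $\{x_E\}$.

To test a candidate $\chi$, node $v$ runs the vote with $\chi$ attached to its queries.
For a query that carries $\chi$, node $i$ uses the value $1$ if $\chi\notin\XX_i$, and $0$ otherwise.
The proof of \eqref{eq:bracket} involves only the pairs tagged by the queries of $v$, so it still applies.
If $\chi=x_E$, all honest values are $0$, and the output is at most $0$.
If $\chi\ne x_E$, all nodes of the well-spread set $\AS_{\chi-x_E}$ have the value $1$, and the output is $1$.
Thus $v$ identifies $x_E$.

This is done for each of the at most $n$ spaces $E$.
Node $v$ then uses the solution of $\dot{\hat x}=A\hat x+Bu$ with $\hat x(0)=\sum_Ex_E$.
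Its error lies in the stable subspace of $A$.
\end{IEEEproof}

Some growth of the cost with $g$ is to be expected, since even centralized secure state reconstruction is NP-hard in general \cite{MMST22}.

\section{Illustrative Example}

Take a chain of at least two cliques, each with $2q+1$ nodes, and join consecutive cliques by perfect matchings.
Let a scalar unstable plant be measured only by the nodes of the first clique.
Every other node has $2q+1$ paths to the first clique that share only their starting node, so Assumption~\ref{as:cut} holds.
Yet no such node has more than one neighbor with a sensor.
A filter that waits for $q+1$ informed neighbors therefore never starts, however large $q$ is.

Now join two such chains by a single link.
The connectivity drops to one, but Assumption~\ref{as:cut} still holds.
Theorem~\ref{thm:obs} applies to both networks with the same algorithm.
We report no simulation, since the parameters of Section~\ref{sec:med} are prohibitive at any size that can be simulated.

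\section{Conclusion}

On synchronous undirected networks, the necessary cut condition for Byzantine-resilient state estimation can be attained without knowledge of the graph, without signatures, and without a search over attacked sets.
The cost is quasi-polynomial in $N$ for plants with a common basis, and, under exact arithmetic, for noise-free plants of bounded geometric multiplicity.
No attempt was made to lower the exponent $14$.
Polynomial cost and directed graphs are not settled here.

\appendix

\subsection{Cost of the Solver}

We have $h=O(\lambda^2)$ and $\sigma=O(\lambda^7)$.
Since $q<2\kappa$ and $\tau>\phi\kappa/(8h)$, also $q/\tau\le16h/\phi=O(\lambda^3)$.
Hence $\log L=O(\lambda^{11})$, and $M:=(NL)^h$ satisfies $\log M=O(\lambda^{13})$.

A certificate has at most $M$ routes with at most $h$ parts each.
So certificates of level at most $\lambda$ have length at most $\bar c=(Mh)^{O(\lambda)}$.
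A call of $\List_j$ with payload length $b$ makes $h$ calls of $\List_{j-1}$ with payload length $O(M(b+h\bar c))$.
Thus $\List_\lambda$ takes $b\,(Mh)^{O(\lambda)}=b\exp(O(\lambda^{14}))$ rounds.
Testing acceptance takes time polynomial in the length of a certificate, and pruning makes at most $L$ such tests per entry.
So the local work is polynomial in the number of rounds.

Finally, $\log|\DD|=O(\lambda^2)$ by Bertrand's postulate, and $\log(NL)^r=O(\lambda^{12})$.
The remaining factors in $\Spread$ and in the vote are polynomial in $N$ and in these quantities.

\subsection{False Messages and Pruning}

We say that $\FF$ \emph{breaks} a certificate $c$ if $c\ne\top$ and each route of $c$ either has $\Lambda\cap\FF\ne\emptyset$ or has a part that $\FF$ breaks.
For an honest node $w$, an entry or record with index $w$ is \emph{true} if it carries the actual payload of $w$, and \emph{false} otherwise.

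\begin{lem}\label{lem:sound}
Let $D\cap\FF=\emptyset$.
In $\List_j$, before or after pruning, $\FF$ breaks the certificate of every false entry held by an honest node. \QEDB
\end{lem}

\begin{IEEEproof}
Entries made in (L1) for an honest $w$ are true, which settles $j=0$.
For $j\ge1$, we show by induction on the repetitions in (L2) that each false record in an honest table has $\Lambda\cap\FF\ne\emptyset$ or a broken part.
Initially there is no false record.
Consider one obtained from an entry (table, $c$) for $y$.
If $y\in\FF$, then $y\notin D$, so $y$ was added to $\Lambda$.
If $y$ is honest and the entry is false, then $c$ is broken by the statement for level $j-1$.
If $y$ is honest and the entry is true, the record came from an honest table and already had the property.
\end{IEEEproof}

\begin{lem}\label{lem:prune}
Let $D\cap\FF=\emptyset$, and suppose that an honest node holds a true entry $(\msg,c)$ before pruning.
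Suppose also that, for every $U$ with $|U|\le qh$, there is $Q\subset\HH$ with $|Q|\le\sigma$ such that $c$ is $(U,Q)$-accepted.
Then the entry is kept. \QEDB
\end{lem}

\begin{IEEEproof}
First, let $Q\subset\HH$, and let a $(U,Q)$-accepted certificate be broken by $\FF$.
We claim that one of its blocks contains at least $\tau$ members of $\FF\setminus U$.
If a selected route has a broken part, this follows by induction on the level.
Otherwise, the set of every selected route meets $\FF$.
This excludes (A1).
In (A2), the $\tau$ selected sets are disjoint and avoid $U$, which proves the claim.

Now consider a call $\Search(U,d)$ with $|U\cap\FF|\ge d\tau$, such as the first call.
It has $|U|\le d\tau h\le qh$.
For the set $Q$ given by the hypothesis, some entry is marked.
If it is not the true entry, its certificate is broken by Lemma~\ref{lem:sound}.
By the claim, it has a block $\beta$ with $|(U\cup\beta)\cap\FF|\ge(d+1)\tau$.
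Then $(d+1)\tau\le q$, so $\Search(U\cup\beta,d+1)$ is called.
As $d$ is bounded, the true entry is marked in one of these calls.
\end{IEEEproof}

\subsection{A Hierarchy of Terminals}\label{app:hier}

\begin{lem}\label{lem:dom}
Let $X\subset\NN$ with $|X|\le2q$, and let at most $N$ subsets of $\NN\setminus X$ of size $\kappa$ be given.
Some $D\in\DD$ is disjoint from $X$ and meets all of them. \QEDB
\end{lem}

\begin{IEEEproof}
Choose $\alpha,\alpha'$ in \eqref{eq:hash} uniformly.
The indices then belong to the set pairwise independently, with probability $\varrho\in[1/(16k),1/(8k)]$.
Let $R$ be one of the given subsets, so $|R\cup X|\le3k$.
The probability that the set meets $R\cup X$ in exactly one index, and that this index is in $R$, is at least
$\kappa\varrho(1-3k\varrho)\ge5/256>1/52$.
So, for any nonempty collection of the given subsets, some set \eqref{eq:hash} avoids $X$ and meets more than $1/52$ of them.
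Repeat this choice at most $\lfloor52\ln N\rfloor+1$ times.
\end{IEEEproof}

\begin{lem}\label{lem:exp}
Consider a simple bipartite graph with $m\le N$ vertices called \emph{classes} on one side, non-isolated vertices called \emph{heads} on the other side, and at most $2\kappa m$ edges.
Its vertices can be partitioned into \emph{cells} such that:
\begin{enumerate}
\item[(a)] at most $\kappa m/4$ edges join different cells;
\item[(b)] after any set $R$ of at most $\phi\kappa/2$ heads is deleted from a cell, any two classes of that cell are joined within it by a path of at most $2T$ edges. \QEDB
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Let the volume of a head be its degree, and that of a class be its degree plus $\kappa$.
The total volume is at most $5\kappa m\le2^\lambda$.
Start with a single cell.
As long as a cell has a subset $X$ with at most half of its volume and fewer than $\phi\,\vol(X)$ edges to the rest of the cell, split $X$ off.
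Each vertex belongs to such an $X$ at most $\lambda$ times.
So at most $5\kappa m\phi\lambda=\kappa m/4$ edges are cut, which is (a).

For (b), let $X_i$ be the ball of radius $i$ around a class, in the cell with $R$ deleted.
Suppose that $X_i$ has at most half of the volume of the original cell.
Then at least $\phi\,\vol(X_i)$ edges leave it within the cell.
It contains at most $\vol(X_i)/\kappa$ classes, each with at most $|R|$ edges to $R$.
So at most $\phi\,\vol(X_i)/2$ of the leaving edges end in $R$, and $\vol(X_{i+1})\ge(1+\phi/2)\vol(X_i)$.
Since $(1+\phi/2)^T\ge2^\lambda$, the ball $X_T$ has more than half of the volume.
Two such balls intersect.
\end{IEEEproof}

The following construction is used only in the analysis.
Fix a well-spread set $\AS$ and a set $S\subset\HH$ with $|S|\le q$, and put $\HH':=\HH\setminus S$.
By Lemma~\ref{lem:dom} with $X=\FF\cup S$, choose $D\in\DD$ with $D\subset\HH'$ such that every node of $\HH'$ with at least $\kappa$ neighbors in $\HH'$ has a neighbor in $D$.
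Each terminal is its own \emph{guardian}.
Every other node $y\in\HH'$ with a neighbor in $D$ is assigned one such neighbor as its guardian.
The guardian of $y$ is written $\pi(y)$.
For $Y\subset D$, let $\bar Y:=\pi^{-1}(Y)$.

Let $Y\ne\emptyset$ and $\bar Y\cap\AS=\emptyset$.
Then there are $k$ links $(a,b)$, called the \emph{escapes} of $Y$, with \emph{tails} $a\in\bar Y$ and \emph{heads} $b\in\HH\setminus\bar Y$, such that the heads are distinct and only terminals are repeated as tails.
To see this, take the bipartite graph of the links between $\bar Y$ and $\HH\setminus\bar Y$, and replace each terminal of $Y$ by $k$ copies.
If it has no matching of size $k$, then by K\"onig's theorem \cite{Diestel} its edges are covered by fewer than $k$ vertices.
Remove from $\bar Y$ the non-terminals in this cover.
The remaining set is nonempty, and all its honest outside neighbors are in the cover, because each terminal has a copy outside the cover.
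This contradicts \eqref{eq:spread}.

We now define partitions of $D$ into \emph{classes} of levels $0,\dots,\lambda$.
Each class is \emph{active} or \emph{retired}.
The classes of level $0$ are the singletons, and all are active.
Suppose that level $j-1$ has $m$ active classes.
An active class $Y$ \emph{stops} if one of the following holds:
\begin{enumerate}
\item[(S1)] $\bar Y$ meets $\AS$;
\item[(S2)] more than $k/2$ of the heads of its escapes are in $S$;
\item[(S3)] one of these heads is in $\HH'$, and has no guardian or has its guardian in a retired class.
\end{enumerate}
Otherwise, $Y$ \emph{continues}, and keeps $\kappa$ escapes whose heads are in $\HH'$.
The guardians of these heads lie in active classes other than $Y$.

Form a bipartite graph on the active classes and the heads of the kept escapes.
Join $Y$ to $b$ if $Y$ has kept an escape $(a,b)$, or if $\pi(b)\in Y$.
This graph is simple and has at most $2\kappa m$ edges.
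Each edge stands for a walk of at most two links in $\HH'$ from a terminal of $Y$ to $b$, namely $\pi(a),a,b$ or $\pi(b),b$.

Apply Lemma~\ref{lem:exp}.
For each cell that contains a class, the union of its classes is a class of level $j$.
It is active if all these classes continue, and retired otherwise.
A retired class of level $j-1$ is copied to level $j$, and is regarded as a cell without heads.

Suppose that a continuing class $Y$ is the only class in its cell.
For each of its $\kappa$ kept escapes $(a,b)$, either the edge from $Y$ to $b$ is cut, or $b$ is in this cell and the edge from $b$ to the class of $\pi(b)$ is cut.
No cut edge is counted twice in this way, even for different $Y$.
By Lemma~\ref{lem:exp}(a), there are at most $m/4$ such classes.
So level $j$ has at most $m/4+3m/8=5m/8$ active classes.
Since $(5/8)^\lambda N<1$, \emph{all classes of level $\lambda$ are retired}.

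\subsection{Delivery within a Class}

\begin{lem}\label{lem:del}
Let $D$ and the classes be as above, and let $w$ and $v$ lie in the same class $X$ of level $j$.
In every run of $\List_j$, the list of $v$ for $w$ contains the true entry. \QEDB
\end{lem}

\begin{IEEEproof}
At a given level, say that a non-terminal $y$ \emph{touches} a head $b$ if $y=b$, or if $(y,b)$ is a kept escape.
The sets $\bar Y$ are disjoint, so $y$ touches at most two heads per level.

Let $|U|\le qh$.
A class of level at least $1$ is \emph{struck} if the members of $U$ touch more than $\phi\kappa/4$ heads of its cell.
It is \emph{damaged} if it is struck or contains a struck class of a lower level.
The cells of one level are disjoint, so that level has at most $8|U|/(\phi\kappa)\le16h/\phi$ struck classes.
Counting classes separately at each level, at most $16\lambda^2h/\phi=\sigma/h$ classes are damaged.
Let $d_U(X)$ be the number of damaged classes of level at most $j$ contained in $X$.

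We prove the lemma by induction on $j$, together with the following claim.

\smallskip
{\em Claim:}
For each $U$ with $|U|\le qh$, there is $Q_0\subset\HH$ with $|Q_0|\le h\,d_U(X)$ such that the certificate of the true entry is $(U,Q)$-accepted for all $Q\supset Q_0$.
\smallskip

If $w=v$ or $w$ is a neighbor of $v$, both statements follow from (L1).
This includes $j=0$.

Otherwise, consider any path $Y_0,b_1,Y_1,\dots,b_s,Y_s$ in the cell of $X$, with distinct vertices, $w\in Y_0$, $v\in Y_s$, and $s\le T$.
It gives a sequence of at most $5s+1\le h$ steps from $w$ to $v$.
These are one step between two terminals of each $Y_i$, and at most four links between consecutive classes.
Extend it to exactly $h$ steps by steps from $v$ to itself.
By (L1) and the induction hypothesis, $\List_{j-1}$ delivers the true table across each step.
So, before pruning, $v$ has the true entry, and its certificate contains a route for every such path.
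The set $\Lambda$ of this route consists of honest nodes, each of which touches one of $b_1,\dots,b_s$.
Its parts are copies of $\top$ and the certificate of one true entry for each $Y_i$.
At least one such path exists, by Lemma~\ref{lem:exp}(b).

Suppose that $X$ is damaged.
Choose one such path, and let $Q_0$ be the union of its set $\Lambda$ and the sets that the Claim provides for its parts.
The classes $Y_i$ are distinct, so
$|Q_0|\le h+h\sum_id_U(Y_i)\le h\,d_U(X)$.
For $Q\supset Q_0$, the route is usable and (A1) applies.

Suppose that $X$ is not damaged.
Then no class in its cell is damaged, so the routes of all these paths are usable for every $Q$.
We show that $Q_0=\emptyset$ works.
If the certificate were not accepted, the scan in (A2) would end with at most $\tau-1$ selected routes.
The union $R_0$ of their sets has at most $(\tau-1)h\le\phi\kappa/8$ members.
So $U\cup R_0$ touches at most $\phi\kappa/4+\phi\kappa/4$ heads of the cell.
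By Lemma~\ref{lem:exp}(b), some path avoids these heads, and the set $\Lambda$ of its route avoids $U\cup R_0$.
If $\Lambda$ is empty, then (A1) applies.
If not, the scan would have selected this route, which would put $\Lambda$ inside $R_0$.
Both cases are contradictions.

This proves the Claim for the entry before pruning.
Since $h\,d_U(X)\le\sigma$, Lemma~\ref{lem:prune} shows that the entry is kept, with its certificate unchanged.
\end{IEEEproof}

\subsection{Enough Paths Lie within Reach}

Recall that $Z(v)$ is the set of honest nodes $y$ such that $y$ and $v$ receive each other's payloads in every run of $\Spread$.
It contains $v$.

\begin{lem}\label{lem:loc}
Let $\AS$ be well spread and $v\in\HH\setminus\AS$.
There are $k$ paths from $v$ to $\AS$ that lie in $Z(v)$ and share only $v$. \QEDB
\end{lem}

\begin{IEEEproof}
By Menger's theorem \cite{Diestel}, it suffices to find, for each $S\subset\HH\setminus\{v\}$ with $|S|\le q$, a path from $v$ to $\AS$ in $Z(v)\setminus S$.
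Construct the hierarchy for $\AS$ and $S$.

A \emph{hop} is a link between honest nodes, or a move between two terminals in the same class of level $\lambda$.
It is \emph{inner} if both ends are in $\HH'$.
By (L1) and Lemma~\ref{lem:del}, $\List_\lambda$ with this $D$ delivers payloads across every hop in both directions.
So all nodes within $r$ hops of $v$ belong to $Z(v)$.

Call a node \emph{heavy} if more than $k/2$ members of $S$ are within three hops of it.
As $|S|<k$, any two heavy nodes are within six hops of each other.
Call a node of $\HH'$ an \emph{end} if it is heavy or belongs to $\AS$.
We show that every node of $\HH'$ is within $\bar d:=4\lambda+1$ inner hops of an end.

A node of $\HH'$ without a guardian has fewer than $\kappa$ neighbors in $\HH'$.
If it is not in $\AS$, it has at least $k$ honest neighbors by \eqref{eq:spread}, and so at least $k-\kappa+1>k/2$ neighbors in $S$.
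Hence it is an end.

Next, we show by induction on $j$ that every terminal in a retired class of level $j$ is within $4j$ inner hops of an end.
For a copied class, this is the induction hypothesis.
Any other retired class contains a class $Y$ that stopped, and its terminals are at most one hop from each terminal of $Y$.
In case (S1), two inner hops lead to $\AS$.
In case (S2), these terminals are heavy.
In case (S3), at most four inner hops lead to a node without a guardian, or to a retired class of level $j-1$.
This completes the induction.
All classes of level $\lambda$ are retired, and a node with a guardian is at most one inner hop from it.
The bound $\bar d$ follows.

The component of $v$ in $\HH'$ meets $\AS$, since otherwise all its honest outside neighbors would be in $S$, contrary to \eqref{eq:spread}.
Take a path in $\HH'$ from $v$ to $\AS$.
Let $y$ be its first node that is within $\bar d$ inner hops of $\AS$.
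If $y\ne v$, then each node before $y$, including $v$, is within $\bar d$ hops of a heavy node.
So all nodes up to $y$ are within $2\bar d+7$ hops of $v$.

From $y$, follow at most $\bar d$ inner hops to $\AS$.
By Lemma~\ref{lem:exp}(b) and induction on the level, any two terminals of a class are joined by a walk in $\HH'$ whose nodes are within two links of that class.
Replace each move within a class by such a walk.
The result is a walk from $v$ to $\AS$ that avoids $S$ and stays within $3\bar d+9=r$ hops of $v$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:med}}

The cost was bounded in Appendix~A.
Fix an honest node $v$.

\emph{Lower bound.}
If $v\in\AS$, every $\theta$ read in (V3) is at least $\zeta_v$.
Otherwise, consider one repetition, with query $\ell$.
All nodes of $Z(v)$ receive $\ell$, and $\ell(\NN)\le4Nk+N$.
So one of the $k$ paths of Lemma~\ref{lem:loc}, written $a_0\in\AS,a_1,\dots,a_s=v$, has $\ell(\{a_0,\dots,a_{s-1}\})\le\bar b$.
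By induction on $i$, after $i$ exchanges the pair of $a_i$ for $b=\ell(\{a_0,\dots,a_{i-1}\})$ has $\theta\ge\zeta_{a_0}$.
Hence every $\theta$ read in (V3) is at least $\min_{i\in\AS}\zeta_i$.

\emph{Upper bound.}
If an honest node holds a pair $(\theta,P)$ with $P\cap\FF=\emptyset$, the pair has passed only through honest nodes, and $\theta$ is the value of an honest node.
It therefore suffices to show that one of the $M_0$ sets read in (V3) avoids $\FF$.

Let $\epsilon:=1/(2k)$.
Each of these sets satisfies
$$
\frac{\omega(P)}{\omega(\NN)}\le\frac{\ell(P)}{4Nk}\le\frac1k\Big(1+\frac1{4k}\Big).
$$
So the final total weight is at most $N\exp\big(M_0\epsilon(1+\frac1{4k})/k\big)$.
If all the sets meet $\FF$, some Byzantine index belongs to at least $M_0/q$ of them, and its final weight is at least $(1+\epsilon)^{M_0/q}$.
Using $\ln(1+\epsilon)\ge\epsilon(1-\frac1{4k})$ and $k=q+1$, we obtain
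$$
\ln N\ge M_0\epsilon\left(\frac{1-\frac1{4k}}{q}-\frac{1+\frac1{4k}}{k}\right)\ge\frac{M_0\epsilon}{2qk}\ge\frac{M_0}{4k^3}.
$$
This contradicts the choice of $M_0$, and \eqref{eq:bracket} follows. \hfill$\blacksquare$

\end{document}
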